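# Sharp Bounds on Good Partitions for Misspecified Latent Position Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment-based MCMC algorithms of Li and Smith for planar latent position models need a partition of the $n$ vertices into blocks that have latent diameter at most $b$ with high posterior probability. A sweep costs at least $n$ times the number of blocks, which their running times take to be $O(b^{-2})$. We determine how many blocks can be needed when the graph does not come from the fitted model. Suppose that the link is smooth with nonvanishing slope, that edges are independent, that a constant fraction of the vertices have all edge probabilities bounded away from 0 and 1, and that the posterior does not collapse those vertices onto a line. Then $O(b^{-2}\sqrt n\log n)$ blocks suffice in expectation, for every prior and with no identifiability assumption. For every $b\le 1/4$ this order, capped at $n$, is attained by a stochastic block model fitted with a Gaussian link and the uniform prior on a suitable regular polygon. In that example, with probability at least 0.99, using fewer blocks forces total variation error $1-o(1)$ at every Taylor order. For $G(n,1/2)$ fitted with the same link on a disc, and $b=n^{-c}$, the number of blocks needed is $o(n)$ if $c<1/4$ and $(1-o(1))n$ if $c>1/4$.

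## 1. Introduction

Latent position models (LPMs) give each vertex of a network an unobserved location, and let the chance of an edge depend on the distance between its endpoints. Since Hoff et al. [HRH02], they have been a standard way to draw a network and attach uncertainty to the drawing. We use the planar version studied by Li and Smith [LS26]:

**Definition 1.1.** Fix a latent space $\Omega\subset\mathbb R^2$, symmetric link functions $\{p_\theta\}_{\theta\in\Theta}$, and priors $\pi_\Omega,\pi_\Theta$. Given a graph on $[n]$ with adjacency matrix $A$, the *posterior* of the embedding $\tau\in\Omega^n$ and the parameter $\theta$ is
$$\pi_A(d\tau,d\theta)\propto\prod_{i<j}p_\theta(\tau_i,\tau_j)^{A_{ij}}\bigl(1-p_\theta(\tau_i,\tau_j)\bigr)^{1-A_{ij}}\;\pi_\Omega^{\otimes n}(d\tau)\,\pi_\Theta(d\theta).$$

A sweep of the usual Metropolis-within-Gibbs sampler for $\pi_A$ takes order $n^2$ operations. Li and Smith instead fix a partition $a:[n]\to[K]$, expand the log-likelihood to order $\kappa$ around the block centers, and confine the chain to
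$$S_{a,b}=\{\tau:\ |\tau_i-\tau_j|\le b\text{ whenever }a(i)=a(j)\}.$$
Their guarantees assume that $a$ is *good*, meaning that $\pi_A(S_{a,b})$ is close to 1. They support this assumption by appealing to consistent estimates of the true latent positions.

A network that was not generated by the model has no true positions, and many quite different embeddings may fit it equally well on average. The error bound of [LS26] applies to any graph that has a good partition, so the reach of the method depends on how large such a partition must be. This paper finds the worst-case order of that size over a broad class of random graphs with independent edges.

### 1.1. Asymptotics and Comparison to [LS26]

We summarize the results here and give the assumptions in full in Section 3. The quantity of interest is
$$K_A(\epsilon,b)=\min\{K:\ \pi_A(S_{a,b})>1-\epsilon\text{ for some }a:[n]\to[K]\}.$$
It limits the algorithms of [LS26] for two reasons. Each vertex update visits all $K$ blocks, so a sweep costs at least $nK$. Also, their target is supported on $S_{a,b}$, so its total variation error is at least $1-\pi_A(S_{a,b})$. Raising $\kappa$ or using a different expansion does not affect either fact.

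The running times in [LS26] use $K=O(b^{-2})$. For fixed $\epsilon$, we show that the worst-case order under misspecification is
$$\min\Bigl\{n,\ \frac{\sqrt n\,\log n}{b^2}\Bigr\}.\tag{1.1}$$
The upper bound (Theorem 3.4) needs a smooth link with nonvanishing slope, enough randomness in the edges, and a posterior that does not collapse onto a line. It allows arbitrary priors and an unknown $\theta$. It therefore limits the damage that can be done by the multimodality discussed in [LS26, Section 8.2].

The lower bound (Theorem 3.5) uses the Gaussian link of [LS26] and the uniform prior on a regular polygon. Even on a square, with $b=1/4$, the term $nK$ can be of order $n^{3/2}\log n$. Our graphs are dense, so the edge term still dominates the time of the "fast" algorithm of [LS26]. The term $nK$ is the size of that algorithm's moment table, and it is the whole sweep cost of the "faster" algorithm.

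The shape of (1.1) has a short explanation. Suppose that a vertex is indifferent, on average, among $1/b$ sites spaced around a circle. Its random edges break the tie, and the log-likelihood gap between its two best sites has scale $b^2\sqrt n$. Thus a fraction of about $\log n/(b^2\sqrt n)$ of such vertices have a gap below $\log n$. Most of these need their own blocks, because all blocks must be small at once.

Finally, [LS26] notes that $b=n^{-c}$ is possible with $c=1/2$ or $c=1/3$ for some well-specified models, and works an example with $c=1/4$. By (1.1), $o(n)$ blocks suffice throughout our class exactly when $c<1/4$. Theorem 3.6 shows that an Erdős–Rényi graph already has this threshold. None of this contradicts the theorems of [LS26], which are conditional on a good partition.

### 1.2. Related Work

The closest work is [LS26], which builds on the grid approximation of Rastelli et al. [RMF24]. We know of no earlier bounds on the size of good partitions under misspecification.

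Shalizi and Asta [SA17, Appendix A] prove consistency of maximum likelihood for misspecified latent space models, assuming that the expected log-likelihood has a unique maximizer up to isometry. Labarthe [Lab26] studies overconfidence of misspecified latent space posteriors and proposes tempering.

It is well known that noise breaks ties between equally wrong parameters; see Berk [Ber66] and Yang and Zhu [YZ18]. Caponnetto and Rakhlin [CR06] show that near-minimizers of empirical risk over a Donsker class are close in $L^2$, and Kur et al. [KPR23] give quantitative versions for convex classes. A good partition requires more than closeness on average, since it constrains all vertices simultaneously.

Two of our tools have familiar ancestors. Lemma A.2 is a Bernoulli form of the integration by parts used throughout spin glass theory [Tal11]. Lemma B.1 is in the spirit of the isolation lemmas of Mulmuley et al. [MVV87] and Beier and Vöcking [BV06]. Those lemmas separate the best solution of a discrete problem from the runner-up. Ours excludes posterior events of polynomially small mass, one vertex at a time, using a Markov chain on graphs that nearly preserves the law of the data.

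### 1.3. Guide to Paper

Section 2 fixes notation, Section 3 states the results, and Section 4 lists open questions. Appendix A contains preliminary estimates, Appendix B proves the upper bound, and Appendix C proves the lower bounds.

## 2. Notation

### 2.1. Set and Norm Notation

We write $|x|$ for Euclidean length and $\|W\|$ for the operator norm of a matrix. For a function $F$ on the box $\mathbb B=[-H,H]^2$, let $\|F\|_{C^2}=\sup_{\mathbb B}(|F|+|\nabla F|+\|\nabla^2F\|)$. For the vertex set $J$ of Assumption 3.2, $\operatorname{av}_j$ denotes the average over $j\in J$, and $\|v\|_J=\operatorname{av}_j|v_j|$.

The positive constants $c,C$ may change from line to line. They depend only on the constants in Section 3.1, and never on $n$, $b$, $\epsilon$ or the priors.

### 2.2. Graph and Likelihood Notation

The symbols $\mathbb P,\mathbb E$ refer to the random graph. Put $q_{ij}=\mathbb EA_{ij}$ and $W=A-\mathbb EA$. Let $A^{ij}$ be $A$ with the pair $\{i,j\}$ flipped. Write $\omega=(\tau,\theta)$, and write $\langle\cdot\rangle_A$ for expectation under $\pi_A$.

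Let $g_1=\log p_\theta$, $g_0=\log(1-p_\theta)$ and $\eta=g_1-g_0$. For all $i,j$, including $i=j$, define
$$\eta_{ij}(\omega)=\eta(\tau_i,\tau_j),\qquad m_{ij}=\langle\eta_{ij}\rangle_A,\qquad V_{ij}=\operatorname{Var}_{\pi_A}(\eta_{ij}),\qquad V_i=\operatorname{av}_jV_{ij}.$$
The rows $\eta_i(\omega)$ and $m_i$ are vectors indexed by $j\in J$.

## 3. Theoretical Guarantees

### 3.1. Assumptions About the Model and the Graph

**Assumption 3.1.** We have $\Omega\subset\mathbb B$ and $p_\theta(x,y)=f(|x-y|^2;\theta)$. Uniformly in $\theta$:

1. $f$ is bounded away from 0 and 1.
2. The derivatives of $g_0,g_1$ of each order are bounded on a fixed neighborhood of $\mathbb B^2$.
3. $|\partial_df(d;\theta)|$ is bounded away from 0 for $0\le d\le 8H^2$.

The first two conditions follow from the assumptions of [LS26]. The third is additional. All three hold for their Gaussian link $\beta_0+\beta_1e^{-|x-y|^2/2\sigma^2}$ on compact parameter sets with $\beta_0,\beta_1,\sigma>0$ and $\beta_0+\beta_1<1$.

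**Assumption 3.2.** The entries $A_{ij}$, $i<j$, are independent. For some $\delta>0$ there is a set $J\subset[n]$ with $|J|\ge\delta n$ such that $q_{ij}\in[\delta,1-\delta]$ whenever $j\in J$ and $i\ne j$.

No relation between $q$ and the link is assumed. Pairs outside $J$ may be deterministic.

**Definition 3.3.** An embedding is *$\lambda$-spread* if $\operatorname{av}_j\operatorname{dist}(\tau_j,\Lambda)^2\ge\lambda$ for every line $\Lambda$. Given $\lambda,\epsilon>0$, let $\mathcal E$ be the event that $\pi_A(\tau\text{ is }\lambda\text{-spread})\ge1-\epsilon/2$.

This condition ensures that distances to $J$ can tell a position from its mirror image.

### 3.2. Main Bounds

**Theorem 3.4.** Under Assumptions 3.1 and 3.2, for all priors, all $n\ge2$ and all $\epsilon,b\in(0,1)$,
$$\mathbb E\bigl[K_A(\epsilon,b)\,\mathbf 1_{\mathcal E}\bigr]\le C\,\frac{\sqrt n\,(\log n+1/\epsilon)}{b^2}.$$
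The constant depends only on $\delta$, $\lambda$ and the constants in Assumption 3.1.

Both lower bounds use $H=1$ and the single Gaussian link
$$p(x,y)=\tfrac23+\tfrac16\exp\bigl(-|x-y|^2/2\sigma^2\bigr),\tag{3.1}$$
where $\sigma$ is a sufficiently large absolute constant.

For the first, let $\Omega$ be a regular $k$-gon inscribed in the unit circle, with the uniform prior. Let $\ell$ be the least multiple of $2k$ that is at least $n/2$. Split the vertices into a *core* $J$ of size $\ell$ and a *periphery* $P$. Assign a corner $z_j$ of $\Omega$ to each $j\in J$, using all corners equally often. For $j,j'\in J$ and $i,i'\in P$, set
$$q_{jj'}=\tfrac14p(z_j,z_{j'})+\tfrac38,\qquad q_{ij}=\tfrac12,\qquad q_{ii'}=0.\tag{3.2}$$
This block model has $k+1$ classes and satisfies Assumption 3.2 with $\delta=1/4$.

**Theorem 3.5.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $4\le k\le n^{1/4}/\sqrt{\log n}$. In the example (3.1)–(3.2), with probability at least $0.99$:

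1. $\pi_A(\tau\text{ is }\tfrac14\text{-spread})\ge1-1/n$.
2. Every partition $a$ with at most $c\,k^2\sqrt n\log n$ blocks has $\pi_A(S_{a,b})\le n^{-1/4}$ for all $b\le1/k$.

In the second example the prior is fixed and every pair is random.

**Theorem 3.6.** Fit $G(n,1/2)$ with the link (3.1) and the uniform prior on the unit disc, and take $J=[n]$. There is an absolute $c>0$ such that, with probability tending to 1:

1. $\pi_A(\tau\text{ is }\tfrac14\text{-spread})\ge1-1/n$.
2. Every partition $a$ with at most $n-n/\log n$ blocks has $\pi_A(S_{a,b})\le n^{-1/4}$ for all $b\le c\,n^{-1/4}(\log n)^{-3/2}$.

**Corollary 3.7.** Fix $\epsilon\in(0,1)$, the link (3.1), and $\delta=\lambda=1/4$.

1. For large $n$, uniformly in $0<b\le1/4$, the supremum of $\mathbb E[K_A(\epsilon,b)\mathbf 1_{\mathcal E}]$ over priors on the unit disc and graphs satisfying Assumption 3.2 has the order (1.1).
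2. In the setting of Theorem 3.6, $K_A(\epsilon,n^{-c})/n$ tends in probability to 0 if $0<c<1/4$, and to 1 if $c>1/4$.

*Proof.* The theorems are proved in Appendices B and C. For the first part of the corollary, combine $K_A\le n$, Theorem 3.4, and Theorem 3.5 with $k=\lfloor\min\{1/b,\ n^{1/4}/\sqrt{\log n}\}\rfloor$. The second part follows from Theorems 3.4 and 3.6. ∎

**Remark (Interpretation).** The lower bounds cover partitions chosen with full knowledge of the posterior. For any partition in part 2 of either theorem, every distribution supported on $S_{a,b}$ has total variation error at least $1-n^{-1/4}$.

In the other direction, take a link that also satisfies the analyticity assumption of [LS26]. Let $b=n^{-c}$ with $0<c<1/4$, let $\kappa>2/c-1$, and let $\epsilon=1/\log n$. On $\mathcal E$, Theorem 3.4 and [LS26, Theorem 6.14] give a target with vanishing total variation error, using $O(n^{1/2+2c}\log n)$ blocks in expectation.

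## 4. Conclusions

Under our assumptions, independent noise in the edges is enough to produce good partitions. The worst-case price of misspecification is a factor $\sqrt n\log n$ in their size, until the size reaches $n$.

### 4.1. Graphs in Which Every Pair Is Random

The periphery in (3.2) is an independent set. When $J=[n]$, we have shown that the exponent $1/4$ is sharp, but not that (1.1) is. Random edges between undecided vertices act like spin glass couplings, and the stability heuristic of Thouless et al. [TAP77] suggests that far fewer blocks may then suffice for fixed $b$.

### 4.2. Computing and Changing the Partition

Theorem 3.4 builds its partition from posterior expectations and gives no efficient algorithm. Our lower bounds concern one partition held fixed for the run. They do not cover samplers that rebuild the partition, as suggested in [LS26]. Sparse graphs also remain open.

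## Appendix A. Preliminary Results

Besides classical inequalities, we use two published facts.

**(F1)** [Ver18, Corollary 4.4.8]. A symmetric $n\times n$ matrix with independent, centered, uniformly bounded entries on and above the diagonal has norm at most $C\sqrt n$ with probability at least $1-4e^{-n}$. In particular, its squared norm has mean at most $Cn$.

**(F2)** [TBS+16, Lemma 5.4]. If $X,Y\in\mathbb R^{\ell\times2}$ and $X$ has least singular value $s>0$, then $\min_O\|Y-XO\|_F^2\le 2s^{-2}\|YY^T-XX^T\|_F^2$, where $O$ ranges over orthogonal matrices.

**Lemma A.1.** Let $N(\tau)=\sum_{i<j}W_{ij}\eta(\tau_i,\tau_j)$ and $G_i=\sum_jW_{ij}\eta(\cdot,\tau_j)$. For all $\theta,\tau,\tau'$,
$$|N(\tau)|\le Cn\|W\|,\qquad |N(\tau)-N(\tau')|^2\le Cn\|W\|^2\sum_i|\tau_i-\tau_i'|^2,\qquad\sum_i\|G_i\|_{C^2}^2\le Cn\|W\|^2.$$
For at most $n$ fixed points $z_j\in\mathbb B$ and independent centered $\xi_j\in[-1,1]$, we have $\mathbb E\|\sum_j\xi_j\eta(\cdot,z_j)\|_{C^2}^6\le Cn^3$.

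*Proof.* Multiply $\eta$ by a smooth cutoff and expand in a Fourier series. This gives $\eta(x,y)=\sum_l\phi_l(x)\psi_l(y)$ on $\mathbb B^2$, with $\sum_l\|\phi_l\|_{C^2}\|\psi_l\|_{C^2}\le C$ uniformly in $\theta$.

For a single term, $N=\frac12\phi(\tau)^TW\psi(\tau)$ and $G_i=(W\psi(\tau))_i\,\phi$. The first three bounds are then immediate, and the last follows from Hoeffding's inequality. Sum over $l$ using the triangle inequality in the relevant norm. ∎

Flipping $\{i,j\}$ multiplies the posterior density by $e^{\pm\eta_{ij}}/\langle e^{\pm\eta_{ij}}\rangle_A$, with sign $+$ when an edge is added. Since $\eta$ is bounded, Cauchy–Schwarz and Taylor's theorem give, for bounded $h$,
$$|\langle h\rangle_{A^{ij}}-\langle h\rangle_A|\le C(\operatorname{Var}_{\pi_A}h+V_{ij}),\qquad\log\langle e^{\pm\eta_{ij}}\rangle_A\le\pm m_{ij}+CV_{ij}.\tag{A.1}$$

**Lemma A.2.** Under Assumptions 3.1 and 3.2, $\sum_{i=1}^n\mathbb EV_i\le C\sqrt n$.

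*Proof.* Conditioning on the other pairs gives
$$\mathbb E[W_{ij}m_{ij}]=q_{ij}(1-q_{ij})\,\mathbb E\bigl[m_{ij}|_{A_{ij}=1}-m_{ij}|_{A_{ij}=0}\bigr].$$
Let $A_{ij}$ vary over $[0,1]$. The derivative of $m_{ij}$ is the variance of $\eta_{ij}$ under a measure whose density with respect to $\pi_A$ is bounded above and below. The difference in brackets is therefore at least $cV_{ij}$. By Lemma A.1 and (F1),
$$c\sum_{i<j}q_{ij}(1-q_{ij})\,\mathbb EV_{ij}\le\mathbb E\langle N\rangle_A\le Cn^{3/2}.$$
Keep the pairs that meet $J$ and divide by $|J|$. The diagonal terms add $O(1)$. ∎

Call a vertex $i$ *$(b,\gamma)$-loose* at $\tau$ if the posterior law of $\tau_i$, given the other positions, puts mass at least $\gamma$ outside every closed disc of radius $b$.

**Lemma A.3.** Suppose that, with posterior probability at least $1-1/n$, at least $n_*$ vertices are $(b,\gamma)$-loose. Then every partition with $K<n_*$ blocks satisfies
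$$\pi_A(S_{a,b})\le\frac1n+\frac{2}{\gamma(n_*-K)}.$$

*Proof.* Write $S=S_{a,b}$. Let $S_i\supset S$ be the event that all constraints not involving $i$ hold. Neither $S_i$ nor the looseness of $i$ depends on $\tau_i$. If $i$ shares its block with another vertex, it follows that
$$\pi_A(S_i\setminus S)\ge\gamma\,\pi_A(S\cap\{i\text{ is loose}\}).$$
Sum over these $i$. An embedding outside $S$ violates some constraint, so it belongs to at most two of the $S_i$. The left sides thus total at most 2. There are at most $K$ singletons, so the right sides total at least $\gamma(n_*-K)(\pi_A(S)-1/n)$. ∎

## Appendix B. Proof of the Upper Bound

### B.1. Geometry of spread embeddings

Let $\Lambda$ be the perpendicular bisector of distinct points $x,x'\in\mathbb B$. Assumption 3.1(3) gives, for $y\in\mathbb B$,
$$|\eta(x,y)-\eta(x',y)|\ge c\,|x-x'|\operatorname{dist}(y,\Lambda),\tag{B.1}$$
and the difference has constant sign on each side of $\Lambda$.

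If $\tau$ is $\lambda$-spread, then a fraction at least $c_1=3\lambda/(32H^2)$ of $J$ lies at distance at least $\sqrt\lambda/2$ from $\Lambda$. Hence, for spread $\tau$ and all $i,i'$,
$$c|\tau_i-\tau_{i'}|\le\|\eta_i(\omega)-\eta_{i'}(\omega)\|_J\le C|\tau_i-\tau_{i'}|.\tag{B.2}$$
Fix a constant $s>0$ such that, for spread $\tau$, $\|\eta_i-\eta_{i'}\|_J\le s$ implies $|\tau_i-\tau_{i'}|\le\sqrt\lambda/4$.

### B.2. An isolation lemma

For $u,j\in J$ and $i\in[n]$, define
$$v^u_j=\bigl(1-\|m_j-m_u\|_J/s\bigr)_+,\qquad\chi^+_{ij}=\frac{1-A_{ij}}{1-q_{ij}},\qquad\chi^-_{ij}=\frac{A_{ij}}{q_{ij}},$$
with $\chi^\pm_{jj}=0$. The vector $v^u$ is a soft neighborhood of $u$. Writing $\mathbf 1$ for the $n\times|J|$ all-ones matrix, (F1) gives $\mathbb E\|\chi^\pm-\mathbf 1\|^2\le Cn$. Set
$$\Gamma^\pm_{iu}(A,\omega)=\pm\operatorname{av}_j\,\chi^\pm_{ij}\,v^u_j\,\bigl(\eta_{ij}(\omega)-m_{ij}\bigr).$$
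This measures how far $i$ has moved relative to the neighborhood of $u$. Given $r\in(0,1)$, call $(i,u)$ *active* if $\pi_A(\Gamma^\pm_{iu}\ge r)\ge n^{-3}$ for at least one sign.

**Lemma B.1.** $\displaystyle\sum_{i=1}^n\operatorname{av}_u\mathbb P\bigl((i,u)\text{ is active}\bigr)\le C r^{-2}\sqrt n\log n.$

*Proof.* Fix $i$, $u$ and a sign. Write $v=v^u$ and $\Gamma=\Gamma^\pm_{iu}$, and let
$$\Xi(A)=V_i+V_u+\operatorname{av}_jV_j+\bigl|\operatorname{av}_j(\chi^+_{ij}-\chi^-_{ij})v_j\bigr|+1/n.$$
Since $v$ does not depend on $i$, the sum over $i$ of the fourth term is at most $C\|\chi^+-\chi^-\|$. With Lemma A.2, this gives $\sum_i\operatorname{av}_u\mathbb E\Xi\le C\sqrt n$. It suffices to show that $(i,u)$ is active for the chosen sign with probability at most $Cr^{-2}\log n\;\mathbb E\Xi$.

Define a Markov chain on graphs, started from $A_0\sim\mathbb P$. At time $t$, draw $j_t$ uniformly from $J$ and flip $\{i,j_t\}$ with probability $\delta\chi^\pm_{ij_t}v_{j_t}\le1$, evaluated at $A_t$. The chain only adds edges for sign $+$, and only deletes them for sign $-$. Put
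$$T=\Bigl\lceil\frac{12\log n}{\delta r}\Bigr\rceil,\qquad Z=\sum_{t<T}\bigl[\Xi(A_t)+V_{ij_t}(A_t)\bigr].$$
By (A.1), for every $h\in[n]$ and $j'\in J$,
$$\|m_h(A^{ij})-m_h(A)\|_J\le C(V_h+V_{ij}),\qquad|v_{j'}(A^{ij})-v_{j'}(A)|\le C(V_{j'}+V_u+V_{ij}).\tag{B.3}$$

*Step 1: $Z$ is usually small.* Let $\mathbb P_1$ be the law of $A_1$. The identity $\mathbb P(A^{ij})\chi^\pm_{ij}(A^{ij})=\mathbb P(A)\chi^\mp_{ij}(A)$ yields
$$\mathbb P_1(A)-\mathbb P(A)=\delta\,\mathbb P(A)\operatorname{av}_j\bigl[\chi^\mp_{ij}(A)v_j(A^{ij})-\chi^\pm_{ij}(A)v_j(A)\bigr].$$
By (B.3), this has modulus at most $C\,\mathbb P(A)\Xi(A)$.

After each step, kill the chain at its current state $A$ with probability $(1-\mathbb P(A)/\mathbb P_1(A))_+$. By induction, the surviving mass at every time is pointwise at most $\mathbb P$. The mass killed per step is at most $\sum_A(\mathbb P_1(A)-\mathbb P(A))_+\le C\,\mathbb E\Xi$. On the event of survival, each summand of $Z$ has expectation at most $2\mathbb E\Xi$. Markov's inequality now gives, for the original chain,
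$$\Pr(Z\ge y)\le CT\,\mathbb E\Xi/y\qquad(0<y\le1).\tag{B.4}$$

*Step 2: an active start makes $Z$ large.* Condition on a graph $A_0$ for which $\mathcal B=\{\omega:\Gamma(A_0,\omega)\ge r\}$ has posterior mass at least $n^{-3}$. Keep $\mathcal B$ fixed and let $Y_t=\log\pi_{A_t}(\mathcal B)$.

By Jensen's inequality and (A.1), flipping $\{i,j\}$ increases $Y_t$ by at least
$$\pm\bigl(\langle\eta_{ij}\mid\mathcal B\rangle_{A_t}-m_{ij}(A_t)\bigr)-CV_{ij}(A_t).$$
Averaging over the step,
$$\mathbb E[Y_{t+1}-Y_t\mid A_0,\dots,A_t]\ge\delta\inf_{\omega\in\mathcal B}\Gamma(A_t,\omega)-C\,\Xi(A_t).\tag{B.5}$$
By (B.3), step $t$ changes $\Gamma(\cdot,\omega)$ by at most $C[\Xi(A_t)+V_{ij_t}(A_t)]$, uniformly in $\omega$. So the right side of (B.5) is at least $\delta r-CZ$ for all $t<T$.

Let $T'$ be the first time that the right side of (B.5) is below $\delta r/2$, capped at $T$. Optional stopping gives
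$$0\ge\mathbb E[Y_{T'}\mid A_0]\ge-3\log n+\tfrac12\delta rT\,\Pr(T'=T\mid A_0).$$
Thus $T'<T$ with conditional probability at least $1/2$, and in that case $Z\ge cr$. The probability of an active start is therefore at most $2\Pr(Z\ge cr)$, and (B.4) completes the proof. ∎

### B.3. Proof of Theorem 3.4

Put $r=c_0b$, where the small constant $c_0$ is chosen at the end. We may assume $r\ge n^{-1/4}$ and $\epsilon>8/n$, since otherwise $K_A\le n$ suffices. Work on $\mathcal E$.

*Constructing the partition.* Let $d_i(\omega)=\|\eta_i(\omega)-m_i\|_J$, so that $\langle d_i^2\rangle_A\le V_i$. Define
$$\mathcal G=\{\omega:\ \tau\text{ is }\lambda\text{-spread and }\operatorname{av}_jd_j(\omega)\le r\}.$$
If $\operatorname{av}_jV_j>\epsilon r^2/4$, use $n$ singletons. By Lemma A.2 and Markov's inequality, this case contributes at most $C\sqrt n/(\epsilon r^2)$ to the expectation.

Otherwise $\pi_A(\mathcal G)\ge1-3\epsilon/4\ge1/4$. Choose $\omega^0=(\tau^0,\theta^0)\in\mathcal G$ with $\sum_id_i(\omega^0)^2\le4\sum_iV_i$. Divide $\mathbb B$ into $O(r^{-2})$ squares of diameter at most $r$. A *cell* is the set of vertices that $\tau^0$ places in one square. Define
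$$D_{iu}=\max_\pm\frac1{|J|}\sum_{\text{cells }I}\Bigl|\sum_{j\in I\cap J}(\chi^\pm_{ij}-1)v^u_j\Bigr|.$$
For each $u$, the triangle inequality and Cauchy–Schwarz give
$$\Bigl(\sum_iD_{iu}^2\Bigr)^{1/2}\le\sum_\pm\frac{\|\chi^\pm-\mathbf 1\|}{|J|}\sum_I\sqrt{|I\cap J|}\le\frac{C}{r\sqrt n}\sum_\pm\|\chi^\pm-\mathbf 1\|.$$
The expected number of $i$ with $D_{iu}>r$ is therefore at most $Cr^{-4}\le Cr^{-2}\sqrt n$.

Call $(i,u)$ *bad* if it is active or $D_{iu}>r$. Call $i$ *exceptional* if $d_i(\omega^0)>r$, or if $(i,u)$ is bad for a fraction at least $c_1/4$ of $u\in J$. Make each exceptional vertex a singleton, and group the others by cell. By Lemmas A.2 and B.1, the expected number of blocks is at most $Cr^{-2}\sqrt n\log n$.

By a union bound, with posterior probability at least $1-3\epsilon/4-2/n>1-\epsilon$, we have $\omega\in\mathcal G$ and $\Gamma^\pm_{iu}(A,\omega)<r$ for all inactive pairs and both signs. Fix such an $\omega$. We show that all blocks have diameter at most $Cr$.

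*Removing the weights $\chi^\pm$.* For $j\in J$, let $j^*$ minimize $d_\cdot(\omega)+d_\cdot(\omega^0)$ over the members of $J$ in the cell of $j$, with one choice per cell. Applying (B.2) at both $\omega$ and $\omega^0$ gives
$$|\tau_j-\tau_{j^*}|\le C\bigl(d_j(\omega)+d_j(\omega^0)+r\bigr),$$
and so $\operatorname{av}_j|\tau_j-\tau_{j^*}|\le Cr$.

Hence, for non-exceptional $i$, the vector $\eta_i(\omega)-m_i$ is within $Cr$ in $\|\cdot\|_J$ of $j\mapsto\eta_{ij^*}(\omega)-\eta_{ij^*}(\omega^0)$. This last vector is bounded and constant on cells. Replacing $\chi^\pm_{ij}$ by 1 in $\Gamma^\pm_{iu}$ therefore changes it by at most $C(r+D_{iu})$. Using both signs, we obtain
$$\bigl|\operatorname{av}_jv^u_j(\eta_{ij}(\omega)-m_{ij})\bigr|\le Cr\qquad\text{whenever }(i,u)\text{ is not bad}.$$
If $i\ne i'$ share a block, then $\|m_i-m_{i'}\|_J\le Cr$. Outside a fraction less than $c_1/2$ of $u\in J$, it follows that
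$$\bigl|\operatorname{av}_jv^u_j(\eta_{ij}(\omega)-\eta_{i'j}(\omega))\bigr|\le Cr.\tag{B.6}$$

*Bounding the diameter.* Suppose $\tau_i\ne\tau_{i'}$, and let $\Lambda$ be their bisector. Put $\tilde v^u_j=(1-\|\eta_j(\omega)-\eta_u(\omega)\|_J/s)_+$. Consider three conditions on $u\in J$.

1. $\operatorname{dist}(\tau_u,\Lambda)\ge\sqrt\lambda/2$. This holds for a fraction at least $c_1$.
2. $\|\tilde v^u\|_J\ge c$. By (B.2), we can divide $\mathbb B$ into $O(1)$ squares so that $\tilde v_j^u\ge1/2$ whenever $\tau_j,\tau_u$ share a square. For small $c$, the condition thus fails for a fraction at most $c_1/4$.
3. $d_u(\omega)\le4r/c_1$. This fails for a fraction at most $c_1/4$, and it implies $\|v^u-\tilde v^u\|_J\le Cr$.

Some $u$ satisfies all three conditions and (B.6). By the choice of $s$, all $j$ with $\tilde v^u_j>0$ lie on one side of $\Lambda$, at distance at least $\sqrt\lambda/4$. By (B.1), the left side of (B.6) is at least $c|\tau_i-\tau_{i'}|-Cr$. Hence $|\tau_i-\tau_{i'}|\le Cr$, with $C$ independent of $c_0$. Taking $c_0\le\min\{1,1/C\}$ finishes the proof. ∎

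## Appendix C. Proofs of the Lower Bounds

Throughout, $n$ is large and the link is (3.1).

### C.1. Properties of the link

Put $\varphi(x,y)=e^{-|x-y|^2/2\sigma^2}$ and $\bar g=(g_0+g_1)/2$. Up to additive constants,
$$g_0=-\sum_{l\ge1}\frac{\varphi^l}{l2^l},\qquad\bar g=-\sum_{l\ge1}\alpha_l\frac{\varphi^l}{l2^l},\qquad\alpha_l=\frac{1+(-1/2)^l}{2}\in\Bigl[\frac14,\frac58\Bigr].\tag{C.1}$$
Both kernels have the form $\psi(|x-y|^2/2\sigma^2)$ with $\psi'(0)>0$. Their Hessians in $x$ on $\mathbb B$ are $\sigma^{-2}\psi'(0)I+O(\sigma^{-4})$, so both are strongly convex in $x$ once $\sigma$ is large. We enlarge $\sigma$ once more in Lemma C.3.

For a kernel $g$ and signed measures $\zeta,\zeta'$, write $g\zeta=\int g(\cdot,y)\,\zeta(dy)$ and $g[\zeta,\zeta']=\int g\zeta\,d\zeta'$. Each $\varphi^l$ is strictly positive definite, so
$$\|\zeta\|_*^2=\sum_{l\ge1}\frac{\varphi^l[\zeta,\zeta]}{l2^l}$$
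defines an inner product norm. For $g\in\{g_0,\bar g\}$ and $\zeta$ of total mass zero,
$$\|\delta_x-\delta_y\|_*\le C|x-y|,\qquad\|g\zeta\|_{C^2}\le C\|\zeta\|_*.\tag{C.2}$$
The first bound follows from $1-\varphi^l\le Cl|x-y|^2$. For the second, write $\varphi^l(x,y)$ as the mean of $e^{\mathrm i\langle\xi,x-y\rangle}$ with $\xi\sim N(0,l\sigma^{-2}I)$. Cauchy–Schwarz gives $\|\varphi^l\zeta\|_{C^2}\le Cl\,\varphi^l[\zeta,\zeta]^{1/2}$, and a second application sums this over $l$.

### C.2. Proof of Theorem 3.6

Assume $\|W\|\le C\sqrt n$. Let $\mu$ be the empirical distribution of $\tau$, let $\upsilon$ be uniform on the unit circle, and put $\Phi=n\,\bar g\mu$. Given the other positions, $\tau_i$ has density proportional to $e^{h_i}$ on the disc, where
$$h_i=\Phi-\bar g(\cdot,\tau_i)+G_i.$$
All maxima below are over the disc. Since $h_i$ is $Cn$-Lipschitz, the inequality
$$h_i(\tau_i)\ge\max h_i-5\log n\tag{C.3}$$
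fails with conditional probability at most $Cn^{-3}$. So it holds for all $i$ with posterior probability at least $1-1/n$. Fix such a $\tau$. Averaging (C.3) over $i$ and using Lemma A.1 gives $\int\Phi\,d\mu\ge\max\Phi-C\sqrt n$.

The function $\bar g\upsilon$ is convex and radial, so it is largest on the circle. By (C.1),
$$\bar g[\mu,\upsilon]-\bar g[\mu,\mu]=-\bar g[\mu-\upsilon,\mu-\upsilon]+\bigl(\bar g[\upsilon,\upsilon]-\bar g[\upsilon,\mu]\bigr)\ge\tfrac14\|\mu-\upsilon\|_*^2.$$
Combining the last two inequalities,
$$\int(\max\Phi-\Phi)\,d\upsilon+\frac n4\|\mu-\upsilon\|_*^2\le C\sqrt n.\tag{C.4}$$
Both terms are nonnegative, so $\|\mu-\upsilon\|_*\to0$. By weak compactness, the covariance of $\mu$ tends to $I/2$. This proves part 1.

Consider $\Phi$ on the unit circle as a function of the angle $\vartheta$. By (C.4), its nonconstant Fourier coefficients are at most $C\sqrt n$ in modulus. It also extends analytically to a strip of fixed width, with modulus at most $Cn$, so its $l$-th coefficient is at most $Cne^{-c|l|}$. Using the first bound for $|l|\le C\log n$ and the second otherwise gives
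$$|\partial_\vartheta^2\Phi|\le C\sqrt n\log^3n.$$

By Lemma A.1, all but $Cn/\log^6n$ vertices have $\|G_i\|_{C^2}\le\sqrt n\log^3n$. For such an $i$, the function $h_i(x)-cn|x|^2$ is convex, and hence $h_i(x)\le\max h_i-cn(1-|x|^2)$. By (C.3), its conditional law puts mass $1-o(1)$ on radii within $C\log n/n$ of 1.

Third derivatives of $h_i$ are $O(n)$. So $|\partial^2_\vartheta h_i|\le M:=C\sqrt n\log^3n$ on all circles with these radii. Taylor expansion at the mode shows that the angular density on each such circle is at most $C\sqrt M$.

A disc of radius $b$ therefore has conditional mass at most $Cb\sqrt M+o(1)$. This is at most $1/2$ in the stated range of $b$. Lemma A.3, with $\gamma=1/2$ and $n_*=n-Cn/\log^6n$, proves part 2. ∎

### C.3. Proof of Theorem 3.5

We first show that the posterior freezes the core and balances the periphery. We then count periphery vertices that are nearly tied between adjacent corners.

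Let $\mathcal C$ be the set of corners, and now let $\upsilon$ be uniform on $\mathcal C$. For $z\in\mathcal C$, put $\varrho_z(x)=1-\langle x,z\rangle$. The sides at $z$ make an angle $\pi/k$ with the tangent to the circle. Thus, for $x\in\Omega$,
$$2\varrho_z(x)=|x-z|^2+1-|x|^2,\qquad|x-z|\le k\varrho_z(x).\tag{C.5}$$
The points of $\Omega$ nearest to $z$ form a kite inscribed in the circle with diameter $[0,z]$. On this kite,
$$\varrho_z(x)\le1-|x|^2,\qquad|x-z|^2\le1-|x|^2.\tag{C.6}$$

Call $\{x\in\Omega:\varrho_z(x)\le1/n\}$ the *tip* of $z$. It lies in the kite, within $k/n$ of $z$, and has area $v_0=n^{-2}\cot(\pi/k)$. The set $\{x\in\Omega:\varrho_z(x)\le t/n\}$ has area at most $t^2v_0$. Hence, for each fixed $c>0$,
$$\int_\Omega(1+n\varrho_z)e^{-cn\varrho_z}\,dx\le Cv_0.\tag{C.7}$$

Define $U_J=(n-\ell/4)\,\bar g\upsilon$ and $U_P=\ell\,\bar g\upsilon+(n-\ell)\,g_0\upsilon$, each shifted by a constant so that it vanishes on $\mathcal C$. For either function $U$, every corner $z$ and every $x\in\Omega$,
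$$-Cn\varrho_z(x)\le U(x)\le-cn(1-|x|^2).\tag{C.8}$$
The upper bound holds because the convex function $U-cn|x|^2$ is largest at the corners. The lower bound is the tangent plane inequality at $z$, where $\nabla U(z)$ is radial by symmetry.

**Lemma C.1.** Suppose $\|F\|_{C^2}\le n^{2/3}$. Under the law on $\Omega$ with density proportional to $e^{F+U_P}$, the tip of $z$ has probability at least $ck^{-1}e^{F(z)-\max_{\mathcal C}F}$, and $1-|x|^2$ has mean at most $C/n$.

*Proof.* Since $kn^{2/3}=o(n)$, (C.5), (C.6) and (C.8) give
$$-Cn\varrho_z\le F+U_P-F(z)\le-cn\varrho_z$$
on the kite of $z$. By (C.7), the kite and the tip both have unnormalized mass of order $v_0e^{F(z)}$. This gives the first claim. The second follows from (C.7) and $1-|x|^2\le2\varrho_z$. ∎

For $i\in P$, let $G_i^0=\sum_{j\in J}W_{ij}\eta(\cdot,z_j)$. These random functions are i.i.d., and their law is invariant under the symmetries of $\Omega$. Define
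$$R(\tau)=\sum_{j\in J}\varrho_{z_j}(\tau_j),\qquad\zeta_J=\sum_{j\in J}(\delta_{\tau_j}-\upsilon),\qquad\zeta_P=\sum_{i\in P}(\delta_{\tau_i}-\upsilon).$$

**Lemma C.2.** There is a constant $C_1$ such that the following holds with probability at least $0.995$. With posterior probability at least $1-1/n$, the image of $\tau$ under some symmetry of $\Omega$ satisfies
$$nR+\|\zeta_P\|_*^2\le C_1n.\tag{C.9}$$

*Proof. Step 1: the expected log-likelihood.* Let $\mathrm{kl}_{jj'}$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathrm{Ber}(p(z_j,z_{j'}))\,\|\,\mathrm{Ber}(p(\tau_j,\tau_{j'})))$. Let $\mu_J=\ell\upsilon+\zeta_J$ and $\mu_P=(n-\ell)\upsilon+\zeta_P$. By (3.2), the expected log-likelihood is, up to a constant,
$$-\tfrac14\sum_{j<j'}\mathrm{kl}_{jj'}+\tfrac38\bar g[\mu_J,\mu_J]+\bar g[\mu_J,\mu_P]+\tfrac12g_0[\mu_P,\mu_P].$$
Expanding in $\zeta_J,\zeta_P$, this equals a constant plus $\sum_{i\in P}U_P(\tau_i)-\mathcal K-Q$, where
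$$\mathcal K=\tfrac14\sum_{j<j'}\mathrm{kl}_{jj'}-\sum_{j\in J}U_J(\tau_j),$$
$$Q=\frac12\sum_l\frac{\frac34\alpha_l\,\varphi^l[\zeta_J,\zeta_J]+2\alpha_l\,\varphi^l[\zeta_J,\zeta_P]+\varphi^l[\zeta_P,\zeta_P]}{l2^l}.$$
Completing the square and using $\alpha_l\le5/8$ gives $Q\ge\|\zeta_P\|_*^2/12$. Since $\ell\upsilon=\sum_j\delta_{z_j}$, (C.2) and (C.5) give $\|\zeta_J\|_*^2\le CnR$. So $Q\le C(nR+\|\zeta_P\|_*^2)$.

*Step 2: the core penalty.* The divergence $\mathrm{kl}_{jj'}$ is comparable to $(|\tau_j-\tau_{j'}|^2-|z_j-z_{j'}|^2)^2$. With (C.5) and (C.8), this gives $\mathcal K\le CnR$.

Let $\mathcal D$ be the set of embeddings that minimize $R$ among their $2k$ symmetric images. We claim that $\mathcal K\ge cnR$ on $\mathcal D$. By (C.8), $\sum_{j\in J}(1-|\tau_j|^2)\le C\mathcal K/n$. Polarization then gives
$$\sum_{j,j'\in J}\bigl(\langle\tau_j,\tau_{j'}\rangle-\langle z_j,z_{j'}\rangle\bigr)^2\le C\mathcal K.$$
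Since $\sum_jz_jz_j^T=\frac\ell2I$, (F2) provides an orthogonal $O$ with $\sum_j|\tau_j-Oz_j|^2\le C\mathcal K/n$.

Choose a symmetry $O'$ of $\Omega$ such that $O'z$ is a corner nearest to $Oz$ for every $z\in\mathcal C$. By (C.6),
$$|Oz_j-O'z_j|\le|Oz_j-\tau_j|+(1-|\tau_j|^2)^{1/2}.$$
Hence $R(O'^{-1}\tau)\le C\mathcal K/n$ by (C.5), which proves the claim.

*Step 3: the noise.* Assume $\|W\|\le C\sqrt n$. By Lemma A.1, replacing each core position $\tau_j$ by $z_j$ changes $N(\tau)$ by at most $Cn\sqrt R$. Since $W$ vanishes on $P\times P$, the result is a constant plus $\sum_{i\in P}G^0_i(\tau_i)$.

Let $\nu_i$ be the law on $\Omega$ with density proportional to $e^{G_i^0+U_P}$, and let $\nu=\bigotimes_{i\in P}\nu_i$. The posterior is then proportional to $e^{-\Psi}\,d\tau_J\,\nu(d\tau_P)$, where $|\Psi-\mathcal K-Q|\le Cn\sqrt R$. By Steps 1 and 2,
$$\Psi\le C(nR+\|\zeta_P\|_*^2+n)\ \text{ everywhere},\qquad\Psi\ge c(nR+\|\zeta_P\|_*^2)-Cn\ \text{ on }\mathcal D.\tag{C.10}$$

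*Step 4: comparing integrals.* Under the averaged measure $\mathbb E\nu$, the periphery positions are i.i.d., and their nearest corners have law $\upsilon$. Lemma A.1 gives $\mathbb P(\|G_i^0\|_{C^2}>n^{2/3})\le C/n$. By Lemma C.1 and (C.6), the mean squared distance to the nearest corner is thus at most $C/n$.

Split $\zeta_P$ into the centered i.i.d. sum given by the nearest corners and a remainder controlled by (C.2). This yields $\mathbb E\int\|\zeta_P\|_*^2\,d\nu\le Cn$. So $\int\|\zeta_P\|_*^2\,d\nu\le Cn$ with probability at least $0.999$.

On this event, restrict each core vertex $j$ to the tip of $z_j$, so that $R\le1$. Jensen's inequality and (C.10) show that the normalizing constant is at least $v_0^\ell e^{-Cn}$. By (C.10) and (C.7), the part of $\mathcal D$ where (C.9) fails has unnormalized mass at most
$$e^{Cn-cC_1n/2}\int e^{-cnR/2}\,d\tau_J\le e^{Cn-cC_1n/2}(Cv_0)^\ell.$$
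For large $C_1$, its posterior probability is at most $e^{-n}$. The posterior is invariant under the $2k$ symmetries, and $2ke^{-n}\le1/n$. ∎

Under (C.9), the core is within $O(n^{-1/2})$ of $(z_j)$ in root mean square. The points $z_j$ have covariance $I/2$, so part 1 of Theorem 3.5 follows.

Put $\Delta=(\log n)/10$ and $\rho=M\sqrt n$, for a large constant $M$. Let $z,z'$ be adjacent corners, and let $\mathbf e$ be the unit vector pointing to their midpoint. For an integer $y$, let $\mathcal T_i(\mathbf e,y)$ be the event
$$\|G_i^0-\rho\langle\mathbf e,\cdot\rangle\|_{C^2}\le\rho/20\qquad\text{and}\qquad|G_i^0(z')-G_i^0(z)-y|\le\Delta.$$

**Lemma C.3.** Fix $B>0$. For every sufficiently large $M$ there is $c>0$ such that, for large $n$ and all $|y|\le B\sqrt n/k$, we have $\mathbb P(\mathcal T_i(\mathbf e,y))\ge ck\Delta/\sqrt n$.

*Proof.* For $|z_j|=1$, Taylor expansion writes $\eta(x,z_j)$ as a function of $x$ alone, plus $\beta\langle x,z_j\rangle$, plus an error of $C^2$ norm $O(\sigma^{-4})$. Here $\beta$ is a fixed positive multiple of $\sigma^{-2}$.

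For $w\in\mathbb R^2$, let $\mathbb Q$ make the variables $W_{ij}\in\{\pm\frac12\}$, $j\in J$, independent with means $2\langle w,z_j\rangle/(\beta\ell)$. Since $\sum_jz_j=0$ and $\sum_jz_jz_j^T=\frac\ell2I$,
$$\|\mathbb E_{\mathbb Q}G_i^0-\langle w,\cdot\rangle\|_{C^2}\le|w|/100$$
once $\sigma$ exceeds an absolute constant.

Take $w=\rho\mathbf e+t(z'-z)/|z'-z|$. The $\mathbb Q$-mean of $G_i^0(z')-G^0_i(z)$ vanishes at $t=0$ by reflection symmetry. It is linear in $t$, with slope at least $0.99|z'-z|\ge1/k$. Choose $|t|\le B\sqrt n$ so that this mean equals $y$. For large $M$ we then have $\|\mathbb E_{\mathbb Q}G_i^0-\rho\langle\mathbf e,\cdot\rangle\|_{C^2}\le\rho/40$. The means of the $W_{ij}$ are $O(M/\sqrt n)$, so $\mathbb Q$ is well defined for large $n$.

Split $J$ into two halves, each using all corners equally often. Under $\mathbb Q$, the variable $X=k(G_i^0(z')-G_i^0(z)-y)$ is a sum of independent, centered, bounded terms. By (B.1), each half contributes variance of order $n$. Since $k\Delta\to\infty$ and $k\Delta\le\sqrt n$, the Berry–Esseen theorem gives
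$$\mathbb Q(|X|\le k\Delta)\ge c_2\frac{k\Delta}{\sqrt n},\qquad\mathbb Q\bigl(|X|\le k\Delta\bigm|\text{the variables of one half}\bigr)\le C_2\frac{k\Delta}{\sqrt n}.$$
The constants $c_2,C_2$ do not depend on $M$.

Call a half *atypical* if its centered contribution to $G_i^0$ has $C^2$ norm above $\rho/80$, or if its factor in $d\mathbb Q/d\mathbb P$ exceeds $M$ times that factor's $\mathbb Q$-mean. This mean is $\prod_j(1+4(\mathbb E_{\mathbb Q}W_{ij})^2)\le e^{CM^2}$. By Lemma A.1 and Markov's inequality, each half is atypical with $\mathbb Q$-probability at most $C/M$.

So the event that $|X|\le k\Delta$ and neither half is atypical has $\mathbb Q$-probability at least $(c_2-C/M)k\Delta/\sqrt n$. This event implies $\mathcal T_i(\mathbf e,y)$, and on it $d\mathbb Q/d\mathbb P\le M^2e^{CM^2}$. ∎

*Completing the proof of Theorem 3.5.* The number of loose vertices is unchanged by symmetries of $\Omega$. By Lemma C.2, it suffices to count them at embeddings satisfying (C.9).

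At such an embedding, the conditional density of $\tau_i$, $i\in P$, is proportional to $e^{F_i+U_P}$, where
$$F_i=G_i^0+g_0\zeta_P+E_i,\qquad E_i=\sum_{j\in J}\bigl[g_{A_{ij}}(\cdot,\tau_j)-g_{A_{ij}}(\cdot,z_j)\bigr]-g_0(\cdot,\tau_i).$$
By (C.2), $\|g_0\zeta_P\|_{C^2}\le C\sqrt n$. By (C.5), $\|E_i\|_{C^2}\le C(kR+1)\le Ck$.

For each side $[z,z']$, let $y$ be an integer nearest to $g_0\zeta_P(z)-g_0\zeta_P(z')$. Then $|y|\le B\sqrt n/k$ for an absolute constant $B$. Fix $M\ge1$ large enough for Lemma C.3, and large enough that $\|g_0\zeta_P+E_i\|_{C^2}\le\rho/20$.

There are $O(\sqrt n)$ possible pairs $(\mathbf e,y)$. By Lemma C.3, independence over $i$ and a Chernoff bound, with probability $1-o(1)$ every pair has at least $ck\sqrt n\log n$ vertices $i\in P$ for which $\mathcal T_i(\mathbf e,y)$ occurs. In particular this holds for the values of $y$ determined by $\tau$. Each of the corresponding vertices satisfies
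$$\|F_i-\rho\langle\mathbf e,\cdot\rangle\|_{C^2}\le\rho/10,\qquad|F_i(z')-F_i(z)|\le\Delta+C\le2\Delta.$$

Restrict $F_i$ to the unit circle, with the angle $\vartheta\in[-\pi,\pi]$ measured from $\mathbf e$. Its first two derivatives are within $\rho/10$ of those of $\rho\cos\vartheta$. Thus $F_i''\le-\rho/2$ for $|\vartheta|\le\pi/4$, $F_i''>0$ for $|\vartheta|\ge3\pi/4$, and $F_i'\ne0$ in between. So $F_i$ has exactly one local maximum on the circle.

This maximum lies strictly between $z$ and $z'$. Otherwise $F_i'$ would have constant sign on $|\vartheta|<\pi/k$, which would force
$$|F_i(z')-F_i(z)|\ge\frac\rho4\Bigl(\frac{2\pi}{k}\Bigr)^2\ge\log n>2\Delta.$$
It follows that different sides yield different vertices, and that $\max_{\mathcal C}F_i$ is attained at $z$ or $z'$.

By Lemma C.1, the tips of $z$ and $z'$ each have conditional probability at least $\gamma=ck^{-1}n^{-1/5}$. They are at distance at least $4/k-2k/n>2/k$, so no disc of radius $1/k$ meets both. Hence $i$ is $(1/k,\gamma)$-loose.

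Summing over the $k$ sides gives at least $n_*=ck^2\sqrt n\log n$ loose vertices. The events used have joint probability at least $0.99$ for large $n$. On them, Lemma A.3 shows that every partition with at most $n_*/2$ blocks satisfies, for $b\le1/k$,
$$\pi_A(S_{a,b})\le\frac1n+\frac{C\,n^{1/5}}{k\sqrt n\log n}\le n^{-1/4}.\qquad∎$$
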